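\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\cond}{cond}

\title{High-Dimensional Tracking Laws for the Online Majorize-Minimize
Subspace Algorithm with Nearly Exact Searches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online Majorize-Minimize (MM) subspace algorithm performs one low-dimensional search each
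time a block of data is received. Its known rate bounds do not separate the memory gradient
subspace from the plain gradient one. We compute exactly how far each variant lags behind the
running penalized least squares solution, for i.i.d.\ blocks, when first the number of blocks and
then the dimension tend to infinity. We assume a nonzero minimizer, a bounded condition number,
no outlying top eigenvalue, concentrated gradient noise with large effective rank and a
nondegenerate limit spectrum, and nearly exact searches (a nearly tight majorant, or many MM
sub-iterations). The lag of the gradient variant is then $(1+\kappa_-\kappa_+)/2$ for two explicit
spectral quantities $\kappa_\pm>1$. Memory turns this product into a sum: the lag is given by an
explicit formula that never exceeds $(\kappa_-+\kappa_+)/2$. Moreover, the memory gradient variant
tunes itself to a heavy ball method with explicit parameters. The proofs rest on two entropy
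functionals that are monotone along the limit dynamics.
\end{abstract}

{\small \emph{Keywords}: convergence rate, online optimization, subspace algorithms, memory
gradient methods, majorization-minimization, heavy ball method, high-dimensional limit.}

\section{Introduction}

The MM subspace algorithm \cite{CIM} minimizes a quadratic majorant of the cost function along a few
directions. Its most popular instance, called 3MG, uses the memory gradient subspace of
\cite{Miele}, which contains the gradient and the previous step. In the online version
\cite{CPonline}, the cost function is updated by a new block of data between two iterations.
Chouzenoux and Pesquet \cite{CPrate} studied the effect of the subspace on the convergence rate. They
placed the contraction factor of one iteration between a bound associated with the whole space and a
bound associated with the gradient direction. These bounds leave open how much is gained by the
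memory direction, and even whether something is gained.

The online problem does not reduce to the theory of conjugate gradients, since each new block
destroys the global conjugacy of the directions. A single wrong direction can already reduce
conjugate gradients to linear convergence \cite{CW,Powell}, and exact memory gradient searches are
not accelerated in the worst case on strongly convex functions \cite{KDG}. Conjugate gradient
adaptive filters are studied in \cite{CWil}. Tracking results are available for momentum methods with
prescribed coefficients \cite{YYS,JZG} and for adversarial drifts \cite{MBD}. For a fixed quadratic
function, first-order methods have deterministic high-dimensional limits \cite{Paquette}, and the
coefficients of the average-case optimal method approach those of Polyak's heavy ball method
\cite{Polyak} under conditions on the spectral density \cite{SP}. In the online 3MG algorithm, the
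coefficients depend nonlinearly on an error that is constantly regenerated by the data. We are not
aware of any previous determination of its long-run behavior.

We determine this behavior for i.i.d.\ blocks, in a high-dimensional regime with concentrated noise,
no outlying top eigenvalue and nearly exact searches (Assumption~\ref{a:hd}). For each of the three
subspaces discussed in \cite{CPrate}, we obtain the exact constant in the $1/n^2$ decay of the
time-averaged optimality gap. In this regime, memory always helps, and the gain can be read from the
spectrum. For first-order autoregressive regressors with a large condition number $\kappa$, the
constant drops from about $\kappa/8$ to about $5\sqrt\kappa/12$. For other spectra, it remains of
order $\kappa$.

Section~\ref{s:algo} presents the algorithm and shows that the subspace has no first-order
statistical effect. Section~\ref{s:rate} states and discusses the tracking laws. The proofs are given
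in the appendices.

\section{MM subspace algorithm}\label{s:algo}

\subsection{Optimization problem}

As in \cite{CPrate,CPonline}, the cost function on $\RR^N$ and its estimate after $n$ blocks are
\[
F(h)=\tfrac12h^\top Rh-r^\top h+\Psi(h),\qquad F_n(h)=\tfrac12h^\top R_nh-r_n^\top h+\Psi(h),
\]
where $\Psi$ is convex and twice continuously differentiable.

\begin{assumption}\label{a:data}
$R_n=\frac1n\sum_{k=1}^nM_k$ and $r_n=\frac1n\sum_{k=1}^nc_k$, where the pairs $(M_k,c_k)$ are
i.i.d.\ with finite fourth moments, $M_k$ is symmetric positive semidefinite,
$\EE M_k=R\succ0$, and $\EE c_k=r$.
\end{assumption}

Let $\hh$ be the minimizer of $F$, and let $\hh_n$ be that of $F_n$, which almost surely (a.s.)
exists and is unique for large $n$. The Hessian at the solution, the gradient noise of block $n$, and
its covariance are
\[
H=\nabla^2F(\hh),\qquad \eta_n=M_n\hh-c_n+\nabla\Psi(\hh),\qquad \Sigma=\EE\,\eta_n\eta_n^\top .
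\]
We have $\EE\eta_n=0$, and we suppose throughout that $\Sigma\ne0$. The symbol $\|\cdot\|$ denotes the
Euclidean or spectral norm, and $\|x\|_H^2=x^\top Hx$.

\subsection{Majorant function}

\begin{assumption}\label{a:maj}
There exist a continuous symmetric matrix function $B$ and a matrix $V$ such that, for all $h$ and
$h'$, $0\preceq B(h)\preceq V$ and
\[
\Psi(h')\le\Psi(h)+\nabla\Psi(h)^\top(h'-h)+\tfrac12(h'-h)^\top B(h)(h'-h).
\]
\end{assumption}

This implies $\nabla^2\Psi\preceq B$, and $A_n(h)=R_n+B(h)$ is the curvature of a quadratic tangent
majorant of $F_n$ at $h$.

\subsection{Online iteration}

Given a matrix $D_n$ whose range contains $\nabla F_n(h_n)$, the algorithm performs $J\ge1$ MM steps in
$h_n+\ran D_n$. Starting from $h_n^0=h_n$, it computes
\begin{equation}\label{e:algo}
h_n^{j+1}=h_n^j-D_n\big(D_n^\top A_n(h_n^j)D_n\big)^\dagger D_n^\top\nabla F_n(h_n^j),
\qquad h_{n+1}=h_n^J .
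\end{equation}
The case $J=1$ is the one considered in \cite{CPrate,CPonline}, and sub-iterations come from
\cite{CIM}. With $h_0=h_1$ fixed, the three choices compared in \cite{CPrate} are
\begin{align*}
&\text{gradient:}&&D_n=[-\nabla F_n(h_n),\,h_n],\\
&\text{3MG:}&&D_n=[-\nabla F_n(h_n),\,h_n,\,h_n-h_{n-1}],\\
&\text{whole space:}&&D_n=I.
\end{align*}
If $\kappa_A\ge1$ is the largest eigenvalue of $H^{-1}(R+B(\hh))$, the relative inaccuracy of the search
near $\hh$ is measured by
\[
\delta=(1-1/\kappa_A)^J\in[0,1).
\]

\subsection{Convergence result}

For a real sequence $(x_n)$, let $\av(x_n)=\limsup_{T\to\infty}\frac1T\sum_{n=T+1}^{2T}x_n$. The
\emph{upper lag} of the algorithm is
\begin{equation}\label{e:lag}
\ell^+=\frac{2}{\tr(H^{-1}\Sigma)}\,\av\Big(n^2\big(F_n(h_n)-\inf F_n\big)\Big),
\end{equation}
and the \emph{lower lag} $\ell^-$ is defined with a lower limit. The normalization is such that an
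exact solver running $k$ blocks late, that is $h_n=\hh_{n-k}$, has lag $k$.

\begin{proposition}\label{p:conv}
Under Assumptions~\ref{a:data} and~\ref{a:maj}, for every $J$ and every choice of subspaces containing
the gradient, the following hold.
\begin{enumerate}
\item Almost surely, $h_n\to\hh$, $\|h_n-\hh_n\|=o(n^{-3/4})$, and $\ell^+<\infty$.
\item $\sqrt n\,(h_n-\hh)$ converges in law to $\mathcal N(0,H^{-1}\Sigma H^{-1})$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{ap:conv}. \end{proof}

All subspaces thus lead to the same limit law as $\hh_n$. We will compare them through their lags.

\section{Convergence rate analysis}\label{s:rate}

\subsection{High-dimensional regime}

Consider a sequence of problems indexed by their dimension $N\to\infty$, each satisfying
Assumptions~\ref{a:data} and~\ref{a:maj}. All the data, including $J$, may depend on $N$. The limit in
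time in \eqref{e:lag} is taken first, for each fixed $N$.

\begin{assumption}\label{a:hd}
There exist $0<\mu<L$ and a probability measure $\nu$ on $[\mu,L]$, which is not a point mass, such
that:
\begin{enumerate}
\item\label{i:spec} $\hh\ne0$, $\lambda_{\min}(H)\ge\mu$, and $\lambda_{\max}(H)\to L$;
\item\label{i:rank} $\|\Sigma\|/\tr\Sigma\to0$;
\item\label{i:conc} for every integer $p\ge0$,
$\eta_1^\top H^p\eta_1/\tr\Sigma\to\int\lambda^p\,d\nu$ in mean square;
\item\label{i:edge} $L$ belongs to the support of $\nu$;
\item\label{i:exact} $\delta\to0$.
\end{enumerate}
\end{assumption}

\begin{remark}
No regularity is required of $\nu$, which may have atoms and gaps. Conditions \ref{i:rank} and
\ref{i:conc} are checked in Section~\ref{s:reg} for regression with large blocks. With $J=1$,
condition \ref{i:exact} holds when $\|B(\hh)-\nabla^2\Psi(\hh)\|\to0$. This covers quadratic penalties
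with $B=\nabla^2\Psi$, and nonquadratic ones with $\|V\|\to0$. For any majorant with bounded
$\kappa_A$, it holds when $J\to\infty$, however slowly.
\end{remark}

\subsection{Convergence rate results}

Set $t_p=\int\lambda^{-p}d\nu$, and define the probability measure $d\pi=d\nu/(t_1\lambda)$. For a
probability measure $\omega$ on $[\mu,L]$, let
\[
s(\omega)=\sup\Big\{s\in(0,2/L):\ \int\frac{d\omega(\lambda)}{2-s\lambda}\le1\Big\}.
\]
The results involve the four numbers
\[
a=s(\pi),\qquad b=s(\nu),\qquad \kappa_-=\frac{t_2}{t_1^2},\qquad \kappa_+=\frac{t_1}{a}.
\]

\begin{lemma}\label{l:ineq}
We have $1/L\le b\le a\le2/L$, $\ \kappa_\pm>1$, $\ \kappa_-\kappa_+\le L/\mu$, and
\[
\kappa_+\le t_1/b\le2\kappa_+-1 .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{ap:ineq}. \end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:data}--\ref{a:hd} hold. There exist deterministic numbers
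$\varepsilon_N\to0$ such that the following statements hold almost surely.
\begin{enumerate}
\item\label{i:lag} $|\ell^\pm-\ell|\le\varepsilon_N$, where
\begin{align}
\ell&=\ell_{\rm G}=\frac{1+\kappa_-\kappa_+}{2}&&\text{for the gradient subspace},\label{e:lG}\\
\ell&=\ell_{\rm M}=\frac{\kappa_-}{2}+\frac14\Big(1+\frac{t_1}{b}\Big)&&\text{for the 3MG subspace},
\label{e:lM}
\end{align}
and $\ell=1$ for the whole space.
\item\label{i:tune} Let $(\alpha,\beta)=(a,0)$ for the gradient subspace, and
\[
\beta=\frac{t_1-b}{t_1+b},\qquad\alpha=(1-\beta)\,t_1
\]
for the 3MG subspace. If $P$ is the orthogonal projector onto $\hh^\perp$, then
\begin{equation}\label{e:tune}
\frac{1}{\tr\Sigma}\av\Big(n^2\big\|P\big(h_{n+1}-h_n+\alpha\nabla F_n(h_n)
-\beta(h_n-h_{n-1})\big)\big\|^2\Big)\le\varepsilon_N .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{ap:main}. \end{proof}

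On the scale used in \eqref{e:tune}, the steps themselves are of order one. The main difficulty is to
prove that the coefficients selected by the algorithm settle down. Without noise, the stepsizes of
steepest descent typically oscillate forever \cite{Akaike}. We exclude all persistent oscillations by
means of functionals built on logarithmic integrals of spectral densities, in the spirit of the
classical entropy of a Gaussian process.

\subsection{Discussion on the choice of the subspace}

Let $\bar\lambda=1/t_1$ be the mean of $\pi$. Within a factor of two, $\kappa_+$ equals
$L/\bar\lambda$, so it measures the spread of the spectrum above its mean. The number
$\kappa_-=\bar\lambda\int\lambda^{-1}d\pi$ measures the spread below the mean. The gradient subspace
pays for their product. By Lemma~\ref{l:ineq}, the 3MG subspace only pays for their sum:
\[
\frac{\kappa_-}{2}+\frac{\kappa_++1}{4}\le\ell_{\rm M}\le\frac{\kappa_-+\kappa_+}{2},
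\qquad
\ell_{\rm G}-\ell_{\rm M}\ge\frac{(\kappa_--1)(\kappa_+-1)}{2}>0 .
\]
Under Assumption~\ref{a:hd}, memory is therefore always strictly beneficial, and
$\ell_{\rm G}/\ell_{\rm M}$ is of order $\min(\kappa_-,\kappa_+)$. A square-root gain occurs precisely
when $\kappa_-$ and $\kappa_+$ are comparable.

Theorem~\ref{t:main}\ref{i:tune} gives the reason. Along directions of small curvature, a heavy ball
method acts as a gradient method with stepsize $\alpha/(1-\beta)$. For 3MG,
\begin{equation}\label{e:trace}
\frac{\alpha}{1-\beta}=t_1=\lim_{N\to\infty}\frac{\tr(H^{-1}\Sigma)}{\tr\Sigma}.
\end{equation}
This effective stepsize is set by a mean eigenvalue, whereas the gradient stepsize $a$ is set by the
largest one.

The parameters found by 3MG may or may not be the best ones. Take $\Psi=0$, $M_n=R$, and white
Gaussian noise in $c_n$. Let the spectrum of $R$, including its top edge, approach the
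Marchenko--Pastur law with mean $1$ and ratio $y\in(0,1)$. Then $t_1=1/(1-y)$ and $b=1/(1+y)$, so that
$(\alpha,\beta)=(1,y)$. These are exactly Polyak's parameters for the support of this law. In general,
the linearized recursion with prescribed stable coefficients is a second-order autoregression in each
eigendirection, and its limiting lag is
\[
\int\Big(\frac{1-\beta}{2\alpha\lambda}+\frac{(1+\beta)^2}{2(1-\beta)(2+2\beta-\alpha\lambda)}\Big)d\pi .
\]
With $\alpha=(1+\beta)/L$ and $(1+\beta)/(1-\beta)=(Lt_2/t_1)^{1/2}$, this is at most
$(2\kappa_-\kappa_+)^{1/2}$. Tuning with knowledge of the spectrum thus achieves the order of the
geometric mean of $\kappa_-$ and $\kappa_+$, while 3MG achieves that of their arithmetic mean.

\subsection{Regression case}\label{s:reg}

Suppose that a block contains $Q$ independent samples $(x,\,x^\top h^\circ+\epsilon)$, where
$x\sim\mathcal N(0,R)$ and $\epsilon\sim\mathcal N(0,\sigma_0^2)$ are independent and $\sigma_0>0$. Let
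$M_n$ and $c_n$ be the block averages of $xx^\top$ and $(x^\top h^\circ+\epsilon)x$. Assume that
$N,Q\to\infty$, $\hh\ne0$, $\|V\|\to0$, and $J=1$. Assume also that $R\succeq\mu I$, that the eigenvalue
distribution of $R$ has a limit which is not a point mass, and that $\lambda_{\max}(R)$ tends to the top
$L$ of its support.

With $\theta=\hh-h^\circ$, the noise $\eta_n$ is the average of $Q$ i.i.d.\ centered vectors $z$ with
covariance
\[
(\sigma_0^2+\theta^\top R\theta)R+R\theta\theta^\top R .
\]
The second term has rank one and is dominated by the first. Hence $\Sigma/\tr\Sigma-R/\tr R$ tends to
zero in trace norm. Since $z$ is a Gaussian polynomial of degree two,
$\EE\|z\|^4\le C(\EE\|z\|^2)^2$. Separating diagonal and off-diagonal terms gives
\[
\operatorname{Var}\big(\eta_1^\top H^p\eta_1/\tr\Sigma\big)\le\|H\|^{2p}\big(C/Q+2\|\Sigma\|/\tr\Sigma\big).
\]
Thus Assumption~\ref{a:hd} holds, $\pi$ is the limiting eigenvalue distribution of $R$, and the
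effective stepsize \eqref{e:trace} is $\lim N/\tr R$. Two examples follow, in which $\kappa$ is the
limiting condition number.

\emph{Autoregressive regressors.} Let $R_{ik}=\varrho^{|i-k|}$ with $0<\varrho<1$, so that
$L=\sqrt\kappa=(1+\varrho)/(1-\varrho)$. By Szeg\H{o}'s theorem \cite{GS}, $1/\lambda$ has the arcsine law
on $[1/L,L]$ under $\pi$. With $\chi=(L+1/L)/2$, we get $t_1=1$, $t_2=\chi$, and
$\int(2-s\lambda)^{-1}d\nu=(4-4\chi s+s^2)^{-1/2}$. It follows that $a=1/\chi$ and
$b=2\chi-\sqrt{4\chi^2-3}$. Hence, with equivalents as $\kappa\to\infty$,
\[
\ell_{\rm G}=\frac{1+\chi^2}{2}\sim\frac\kappa8,\qquad
\ell_{\rm M}=\frac{3+8\chi+\sqrt{4\chi^2-3}}{12}\sim\frac{5\sqrt\kappa}{12}.
\]

\emph{Two eigenvalues.} Let $\pi$ put equal masses at $1$ and $\kappa$. As $\kappa\to\infty$, we have
$\kappa_-\sim\kappa/4$ and $\kappa_+\to3/2$, so that $\ell_{\rm G}\sim3\kappa/16$ and
$\ell_{\rm M}\sim\kappa/8$. Conjugate gradients solve a batch quadratic problem with two eigenvalues in
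two iterations. Online, memory only reduces the lag by one third.

\section{Conclusion}

We have computed the lag of the online MM subspace algorithm for its three standard subspaces under
Assumption~\ref{a:hd}. In this regime, one memory direction replaces a product of two spectral factors
by their sum, and the algorithm becomes a heavy ball method with explicit parameters. The analysis
gives no rate for $\varepsilon_N$. It does not cover a fixed loose majorant with bounded $J$, nor small
blocks whose noise amplitude fluctuates, nor deeper memories. Proposition~\ref{p:conv} still applies in
these cases, but their exact lags remain to be found.

\appendix

\section{Proof of Proposition~\ref{p:conv}}\label{ap:conv}

In this appendix, $N$ is fixed and the asymptotic statements hold a.s.\ as $n\to\infty$.

\subsection{Convergence of $(h_n)$}

Since $R_n\to R$ and $r_n\to r$, there exist $0<c<c'$ such that $\nabla^2F_n\succeq cI$ and
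$A_n(\cdot)\preceq c'I$ for large $n$. In particular, $\|\hh_n-\hh\|\le\|\nabla F_n(\hh)\|/c\to0$.

Let $\Gamma_n=F_n(h_n)-\inf F_n$. The first step in \eqref{e:algo} decreases $F_n$ by at least
$\|\nabla F_n(h_n)\|^2/(2c')\ge c\,\Gamma_n/c'$, and the other steps do not increase it. Moreover,
$\|h_n^j-\hh_n\|^2\le2\Gamma_n/c$, and $|F_{n+1}(h)-F_n(h)|\le o(1)(1+\|h\|^2)$ uniformly in $h$. Therefore
\[
\Gamma_{n+1}\le\big(1-c/c'+o(1)\big)\Gamma_n+o(1).
\]
Thus $\Gamma_n\to0$, and $h_n^j\to\hh$ for $0\le j\le J$.

\subsection{Rescaled recursion}

Set
\begin{equation}\label{e:scaled}
(g_n,\,g_n^+,\,d_n,\,\xi_n)=\frac{1}{\sqrt{\tr\Sigma}}
\big(n\nabla F_n(h_n),\ n\nabla F_n(h_{n+1}),\ n(h_{n+1}-h_n),\ \eta_n\big).
\end{equation}
The gradient of $(n+1)F_{n+1}-nF_n$ at $h$ is $M_{n+1}h-c_{n+1}+\nabla\Psi(h)$, so that
\begin{equation}\label{e:inject}
\|g_{n+1}-g_n^+-\xi_{n+1}\|\le o(1)\big(\|M_{n+1}\|+\|V\|\big).
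\end{equation}
By continuity of $\nabla^2\Psi$,
\begin{equation}\label{e:gap}
2n^2\Gamma_n=(1+o(1))\tr\Sigma\ \|g_n\|_{H^{-1}}^2 .
\end{equation}

Let $d_n^*$ minimize $g_n^\top d+\frac12\|d\|_H^2$ over $\ran D_n$, and let the columns of $U$ be an
orthonormal basis of this subspace. Freeze the Hessian at $H$ and the curvature at $A=R+B(\hh)$ in
\eqref{e:algo}. Each sub-iteration then multiplies the coordinates of the error with respect to $d_n^*$
by $I-(U^\top AU)^{-1}U^\top HU$. This matrix is self-adjoint for the metric $U^\top HU$, with
eigenvalues in $[0,1-1/\kappa_A]$. The actual matrices tend to the frozen ones, uniformly in $U$. Hence
\begin{equation}\label{e:search}
\|d_n-d_n^*\|_H\le\delta\|d_n^*\|_H+o(\|g_n\|),\qquad g_n^+=g_n+Hd_n+o(\|g_n\|).
\end{equation}
For $d\in\ran D_n$,
\[
\|g_n+Hd\|_{H^{-1}}^2=\|g_n\|_{H^{-1}}^2-\|d_n^*\|_H^2+\|d-d_n^*\|_H^2 .
\]
Since $g_n\in\ran D_n$, we also have $\|d_n^*\|_H^2\ge\|g_n\|_{H^{-1}}^2/\cond H$. Define
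$\vartheta\in(0,1)$ by $\vartheta^2=1-(1-\delta^2)/(2\cond H)$. For large $n$,
\[
\|g_{n+1}\|_{H^{-1}}\le\vartheta\|g_n\|_{H^{-1}}+\|g_{n+1}-g_n^+\|_{H^{-1}} .
\]
The last term is $o(n^{1/4})$ by \eqref{e:inject} and the moment assumption. Thus
$\|g_n\|=o(n^{1/4})$ and $\|h_n-\hh_n\|=o(n^{-3/4})$. Next, use
$(\vartheta x+y)^4\le\vartheta x^4+(1-\vartheta)^{-3}y^4$, sum over $n$, and apply the law of large numbers:
\begin{equation}\label{e:fourth}
\av\big(\|g_n\|_{H^{-1}}^4\big)\le(1-\vartheta)^{-4}\,\EE\|\xi_1\|_{H^{-1}}^4 .
\end{equation}
Together with \eqref{e:gap}, this proves (i). Finally,
$\hh_n-\hh=-(H+o(1))^{-1}\frac1n\sum_{k\le n}\eta_k$, so (ii) follows from (i) and the central limit
theorem.

\section{Proof of Lemma~\ref{l:ineq}}\label{ap:ineq}

The integrand defining $s(\omega)$ is at most $1$ for $s=1/L$, so $s(\omega)\in[1/L,2/L]$. Both this
integrand and $d\nu/d\pi$ increase with $\lambda$. Hence $b\le a$, that is $t_1/b\ge\kappa_+$.

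By monotone convergence, $\int(2-a\lambda)^{-1}d\pi\le1$. Since $1/(2-x)\ge x$ for $x<2$, with equality
only at $x=1$, we get $1>a\int\lambda\,d\pi=a/t_1$. Thus $\kappa_+>1$. The Cauchy--Schwarz inequality gives
$\kappa_->1$, and $\kappa_-\kappa_+=t_2/(t_1a)\le L/\mu$.

For the last bound, let $z=2/a\ge L$ and $c=z-2\bar\lambda>0$, where $\bar\lambda=1/t_1$. The inequality
$\int(2-a\lambda)^{-1}d\pi\le1$ is equivalent to $\int(z-\lambda)^{-1}d\nu\le1/\bar\lambda$. The function
$x\mapsto x/(1+cx)$ is increasing and concave, so Jensen's inequality yields
\[
\int\frac{d\nu}{z+c-\lambda}\le\frac1{\bar\lambda+c}=\frac2{z+c}.
\]
This means that $b\ge2/(z+c)$. Therefore $t_1/b\le t_1(z-\bar\lambda)=2\kappa_+-1$.

\section{Proof of Theorem~\ref{t:main}}\label{ap:main}

We first reduce the theorem to a statement about stationary solutions of a limit system. We then show
that all these solutions have the announced constant coefficients.

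\subsection{The limit system}

Let $H$ be a self-adjoint operator on a real Hilbert space, with spectrum in $[\mu,L]$. For vectors $x$
and $y$, the spectral measure $\sm[x,y]$ is defined by $\int\lambda^p\,d\sm[x,y]=\ip{x}{H^py}$ for all
$p\ge0$, and $\sm[x]=\sm[x,x]$. An \emph{orbit} consists of such an operator and of vectors
$(g_n,g_n^+,d_n,\xi_n)_{n\in\ZZ}$ which satisfy, for all $n$:
\begin{itemize}
\item[(O1)] $g_n^+=g_n+Hd_n$ and $g_{n+1}=g_n^++\xi_{n+1}$.
\item[(O2)] $\sm[\xi_n]=\nu$, and $\sm[\xi_n,x]=0$ if $x\in\{g_k,g_k^+,d_k,\xi_k\}$ with $k<n$.
\item[(O3)] In the gradient case, $g_n$ and $d_n$ are linearly dependent and orthogonal to $g_n^+$. In
the 3MG case, the same holds for $g_n$, $d_{n-1}$ and $d_n$.
\end{itemize}
Its \emph{Gram data} are the countably many numbers $\ip{x}{H^py}$, where $x$ and $y$ range over these
vectors. A random orbit is \emph{stationary} if the law of its Gram data is invariant under the shift of
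$n$.

\begin{lemma}\label{l:limit}
Consider the gradient or the 3MG subspace. For every $N$, there is an event of probability one with
the following property. Choose an outcome in each of these events, and let $\ell_N$ be the corresponding
value of $\ell^+$ or $\ell^-$. Every subsequence has a further subsequence along which
\[
\ell_N\to\EE\ip{g_0}{H^{-1}g_0}/t_1
\]
for some stationary orbit. The same holds for the left-hand side of \eqref{e:tune}, with limit
$\EE\|d_0+\alpha g_0-\beta d_{-1}\|^2$.
\end{lemma}

\begin{proof}
We use the vectors \eqref{e:scaled}. Call a sequence $(x_n)$, depending on $N$, \emph{negligible} if
$\av(\min(1,\|x_n\|))$ is a.s.\ bounded by a deterministic number tending to $0$ as $N\to\infty$. By
\eqref{e:search}, \eqref{e:fourth} and Assumption~\ref{a:hd},
\begin{equation}\label{e:ui}
\av\big(\|g_n\|^4+\|g_n^+\|^4+\|d_n\|^4+\|d_{n-1}\|^4+\|\xi_n\|^4\big)\le C
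\end{equation}
with $C$ independent of $N$. A negligible sequence therefore remains so when multiplied by any of these
norms.

\emph{Step 1: approximate identities.} The errors in (O1) are negligible by \eqref{e:inject} and
\eqref{e:search}. Since $g_n+Hd_n^*\perp\ran D_n$ and $\delta\to0$, so is the projection of $g_n^+$ onto
$\ran D_n$. If $x_n$ is a vector of norm at most one determined by the first $n-1$ blocks, the strong law
for martingales gives
\[
\av\big((\xi_n^\top x_n)^2\big)\le\|\Sigma\|/\tr\Sigma .
\]
Finally, $\xi_n^\top H^p\xi_n-\int\lambda^pd\nu$ is negligible by Assumption~\ref{a:hd}\ref{i:conc} and
the law of large numbers.

\emph{Step 2: removal of the column $h_n$.} Let $e=\hh/\|\hh\|$. Since $h_n\in\ran D_n$ and
$h_n\to\hh$, the sequence $e^\top g_n^+$ is negligible. By Step~1, so are $e^\top g_n$ and $e^\top Hd_n$.
Set
\[
\widetilde H=H-\frac{Hee^\top H}{e^\top He}+\mu ee^\top,\qquad\widetilde d_n=Pd_n .
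\]
We have $\widetilde He=\mu e$, and $x^\top\widetilde Hx=\min_t\|x+te\|_H^2$ for $x\perp e$. Hence the
spectrum of $\widetilde H$ lies in $[\mu,\lambda_{\max}(H)]$. The difference
$\widetilde H\widetilde d_n-Hd_n=-He\,(e^\top Hd_n)/(e^\top He)$ is negligible. For $x\perp e$, we have
$\widetilde HPH^{-1}x=x$, so that $x^\top\widetilde H^{-1}x=x^\top H^{-1}x$. The matrix
$\widetilde H^p-H^p$ has bounded norm and rank at most $2p$, so $\xi_n^\top(\widetilde H^p-H^p)\xi_n$ is
negligible.

The vectors $g_n,d_n$ (respectively $g_n,d_{n-1},d_n$) become linearly dependent after projection onto
$h_n^\perp$, and this projector tends to $P$. The Gram determinant of $g_n,\widetilde d_n$ (respectively
$g_n,\widetilde d_{n-1},\widetilde d_n$) is thus negligible. In summary, (O1)--(O3) amount to countably
many polynomial equations in the Gram data, and $(\widetilde H;g_n,g_n^+,\widetilde d_n,\xi_n)$ satisfies
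each of them up to a negligible error. The event in the statement is the one on which all the a.s.\
properties used so far hold.

\emph{Step 3: compactness.} Enumerate these equations. For the chosen outcome, take $T_N\ge N$ such
that the average over $(T_N,2T_N]$ in \eqref{e:lag} is within $1/N$ of $\ell_N$. Take it so large that
the relative error in \eqref{e:gap} is below $1/N$, and that the averages for \eqref{e:ui} and for the
first $N$ equations exceed their upper limits by at most $1/N$.

Draw $n$ uniformly in $(T_N,2T_N]$ and shift the time origin to $n$. A further shift by $k$ changes the
law of $n$ by at most $|k|/T_N$ in total variation. By \eqref{e:ui}, the Gram data are tight in the
product topology. A subsequence converges in law, and the limit is shift-invariant and satisfies all
the equations a.s.

The limit data define a positive semidefinite form on the finite formal sums
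$x=\sum_ip_i(\lambda)x_i$ with polynomial coefficients. Multiplication by $\lambda$ is symmetric and
satisfies $\mu\ip xx\le\ip{x}{\lambda x}\le L\ip xx$. Taking the quotient by null vectors and completing
gives an orbit.

The function $1/\lambda$ is a uniform limit of polynomials on $[\mu,L+1]$, and \eqref{e:ui} provides
uniform integrability. Hence the mean of $g_n^\top H^{-1}g_n$ tends to $\EE\ip{g_0}{H^{-1}g_0}$. By the same
approximation, $\tr(H^{-1}\Sigma)/\tr\Sigma\to t_1$, and \eqref{e:gap} gives the first claim. The second
is obtained in the same way, with $T_N$ chosen for \eqref{e:tune}.
\end{proof}

For the whole space, Step~1 shows that $g_n^+$, and thus $g_n-\xi_n$, is negligible. With \eqref{e:gap}
and \eqref{e:ui}, this gives $\ell=1$.

For the other two subspaces, the outcomes in Lemma~\ref{l:limit} are arbitrary. It therefore suffices to
prove that every stationary orbit satisfies a.s.
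\begin{equation}\label{e:goal}
\ip{g_n}{H^{-1}g_n}=t_1\ell,\qquad d_n=-\alpha g_n+\beta d_{n-1}.
\end{equation}

\subsection{Properties common to both subspaces}

Consider a stationary orbit, and set
\[
E_n=\ip{g_n}{H^{-1}g_n},\quad\Delta_n=\ip{d_n}{Hd_n},\quad G_n=\|g_n\|^2,\quad G_n^+=\|g_n^+\|^2 .
\]
From (O1)--(O3),
\begin{equation}\label{e:energy}
\ip{g_n}{d_n}=-\Delta_n,\qquad E_{n+1}=E_n-\Delta_n+t_1,\qquad G_{n+1}=G_n^++1,
\end{equation}
and $g_{n+1}$ is orthogonal to $g_n$ and $d_n$. Also, $G_n=-\ip{g_n}{Hd_n}\le(LG_n\Delta_n)^{1/2}$, so that
$\Delta_n\ge G_n/L\ge\mu E_n/L$. Hence $E_{n+1}\le(1-\mu/L)E_n+t_1$, and stationarity forces, a.s.,
\begin{equation}\label{e:bounds}
1/L\le G_n/L\le\Delta_n\le E_n\le t_1L/\mu .
\end{equation}

By the \emph{density} of a measure, we mean that of its absolutely continuous part with respect to
$\nu$; a singular part is allowed. Densities can be chosen as measurable functions of the Gram data and
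of $\lambda$, by taking limits of ratios on dyadic intervals. We will use twice the fact that a bounded
stationary sequence which is nondecreasing is a.s.\ constant in time. The next lemma identifies the
stepsizes.

\begin{lemma}\label{l:step}
Let $\omega\in\{\nu,\pi\}$ and $s>0$. Let $(U_n)_{n\in\ZZ}$ be nonnegative measures on $[\mu,L]$ such that
\[
U_{n+1}=(1-s\lambda)^2U_n+\omega,\qquad s\int\lambda\,dU_n=1 .
\]
Then $s\lambda(2-s\lambda)U_n=\omega$ and $s=s(\omega)$.
\end{lemma}

\begin{proof}
The masses of the $U_n$ are bounded. Iterating forward shows that $\omega$ vanishes on
$\{\lambda\ge2/s\}$ and $U_n$ vanishes on $\{\lambda>2/s\}$. Iterating from the remote past gives
$U_n=\omega/(s\lambda(2-s\lambda))$ on every compact subset of $\{\lambda<2/s\}$. This proves the first claim,
together with
\[
1=\int\frac{d\omega}{2-s\lambda}+2U_n(\{2/s\}).
\]
Since $L$ is in the support of $\omega$, we have $s\le2/L$. If $s<2/L$, the last term vanishes, and
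$s=s(\omega)$ because the integral is strictly increasing in $s$. If $s=2/L$, the integral is at most $1$,
so $s(\omega)=2/L$.
\end{proof}

\subsection{The gradient subspace}

Here $d_n=-\alpha_ng_n$ with $\alpha_n=\Delta_n/G_n$, and
\begin{equation}\label{e:gradrec}
\sm[g_{n+1}]=(1-\alpha_n\lambda)^2\,\sm[g_n]+\nu .
\end{equation}
Let $p_n\ge1$ be the density of $\sm[g_n]$. Define the inner product $[x,y]=\ip{x}{H^{-1}y}/t_1$ and set
$u_n=[g_n^+,g_n^+]$. This number is positive because $\nu$ is not a point mass. The relations
$g_n\perp g_n^+$ and $g_n\perp g_{n+1}$ give
\[
[g_n,g_n]=1+u_{n-1},\qquad[g_n,g_{n+1}^+]=[g_n,g_{n+1}]=[g_n,g_n^+]=u_n .
\]
Therefore $z_n=g_n-(u_n/u_{n+1})g_{n+1}^+$ satisfies
\begin{equation}\label{e:g1}
[z_n,z_n]=1+u_{n-1}-\frac{u_n^2}{u_{n+1}}\le1+u_{n-1}-2u_n+u_{n+1}.
\end{equation}
We can also write $z_n=g_n-k_n(H)g_{n+1}$, where $k_n(\lambda)=(u_n/u_{n+1})(1-\alpha_{n+1}\lambda)$. The
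density of $\sm[z_n]$ is thus
\begin{equation}\label{e:g2}
p_n-2k_n(1-\alpha_n\lambda)p_n+k_n^2p_{n+1}\ \ge\ \frac{p_n}{p_{n+1}}\ \ge\ 1+\log\frac{p_n}{p_{n+1}} .
\end{equation}
The first inequality follows by minimizing over $k_n$ and using \eqref{e:gradrec}. The integral of this
density against $\pi$ is at most $[z_n,z_n]$. Combining \eqref{e:g1} and \eqref{e:g2} shows that
\[
\mathcal L_n=\int\log p_n\,d\pi+u_n-u_{n-1}
\]
is nondecreasing. It is bounded, by \eqref{e:bounds} and $0\le\log p_n\le p_n$, so it is a.s.\ constant.

Equality then holds in \eqref{e:g1} and, $\nu$-almost everywhere, in \eqref{e:g2}. This gives
$u_{n+1}=u_n$, $p_{n+1}=p_n$, and $k_n=1-\alpha_n\lambda$. Hence $\alpha_{n+1}=\alpha_n$, and
$\Delta_n=t_1(1+u_{n-1}-u_n)=t_1$.

Lemma~\ref{l:step} now applies to $U_n=\sm[g_n]/(t_1\lambda)$ and $\omega=\pi$. It yields $\alpha_n=a$ and
$a\lambda(2-a\lambda)\sm[g_n]=\nu$. Integrating $\lambda^{-2}$ against this identity gives
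$2aE_n-a^2G_n=t_2$. Since $aG_n=t_1$, we obtain
\[
E_n=\frac{t_1}2+\frac{t_2}{2a}=t_1\ell_{\rm G},
\]
which proves \eqref{e:goal}.

\subsection{The 3MG subspace: a monotone entropy}

The vectors $g_n$ and $d_{n-1}$ are orthogonal and nonzero, so (O3) gives
$d_n=-\alpha_ng_n+\beta_nd_{n-1}$. Taking the inner product with $g_n$ yields $\alpha_n=\Delta_n/G_n$.
Moreover,
\[
\ip{d_n}{Hd_{n-1}}=\ip{g_n^+-g_n}{d_{n-1}}=0,\qquad
\ip{g_n}{Hd_{n-1}}=\ip{g_n}{g_{n-1}^+-g_{n-1}}=G_{n-1}^+ ,
\]
whence $\beta_n\Delta_{n-1}=\alpha_nG_{n-1}^+$. Set
\[
v_n=d_n/\Delta_n,\qquad S_n=\|v_n\|^2,\qquad\rho_n=G_{n-1}^+/G_n=1-1/G_n .
\]
The recursion becomes
\begin{equation}\label{e:v}
v_n=\rho_nv_{n-1}-(1-\rho_n)g_n,\qquad g_n^+=g_n+\Delta_nHv_n,\qquad S_n=1-\rho_n+\rho_n^2S_{n-1}.
\end{equation}
The vector $g_n^+$ is the sum of $(I-\alpha_nH)\xi_n$ and of polynomials in $H$ applied to earlier
vectors. By (O2), $G_n^+\ge\min_t\int(1-t\lambda)^2d\nu>0$. Together with \eqref{e:bounds}, this shows that
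$\rho_n$ stays in a compact subset of $(0,1)$, and $S_n$ in a compact subset of $(0,\infty)$.

Let $C_n(\lambda)$ be the $2\times2$ density of the matrix of spectral measures of $(g_n^+,v_n)$, and let
$q_n(\lambda)$ be its lower right entry. By (O2) and \eqref{e:v}, $q_n\ge(1-\rho_n)^2$. Passing to
$(g_{n+1},v_n)$ adds $1$ to the upper left entry. By \eqref{e:v}, passing then to $(g_{n+1}^+,v_{n+1})$ is
a linear transformation with determinant $\rho_{n+1}$ for every $\lambda$. Hence
\begin{equation}\label{e:det}
\det C_{n+1}=\rho_{n+1}^2(\det C_n+q_n).
\end{equation}
In particular, $\det C_n$ is bounded away from zero. Since $\int\tr C_n\,d\nu\le G_n^++S_n$, the entropy
$\mathcal H_n=\int\log\det C_n\,d\nu$ is bounded.

\begin{lemma}\label{l:entropy}
The sequence
\[
\mathcal L_n=\mathcal H_n-2\log(\rho_nS_{n-1})+\rho_n-1/S_{n-1}
\]
is nondecreasing. Let $z_n$ be the component of $g_n^+$ orthogonal to
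$\operatorname{span}(v_n,Hv_n)$. If $\mathcal L_{n+1}=\mathcal L_n$, then
\[
\rho_{n+1}=\rho_n,\qquad S_n=\frac1{1+\rho_n},\qquad
\sm[z_n]=\frac{\rho_n^2}{1-\rho_n^2}\,\nu,\qquad\sm[z_n,v_n]=0 .
\]
\end{lemma}

\begin{proof}
Let $W_n=\det C_n/q_n=\min_{k\in\RR}(1,-k)\,C_n\,(1,-k)^\top$. We have $z_n=g_n^+-k_n(H)v_n$ for an affine
function $k_n$. The density of $\sm[z_n]$ is therefore at least $W_n$, and $\int W_n\,d\nu\le\|z_n\|^2$. The
function $x\mapsto\log(1+1/x)$ is strictly convex and decreasing, so \eqref{e:det} and Jensen's inequality
give
\begin{equation}\label{e:m1}
\mathcal H_{n+1}-\mathcal H_n-2\log\rho_{n+1}=\int\log\Big(1+\frac1{W_n}\Big)d\nu
\ge\log\Big(1+\frac1{\|z_n\|^2}\Big).
\end{equation}

We now compute $\|z_n\|$. The vectors $g_n^+$, $g_n$ and $v_{n-1}$ are nonzero and pairwise orthogonal.
By \eqref{e:v}, $v_n$ and $Hv_n$ span a plane in the space they generate, with normal vector
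\[
y_n=\frac{g_n^+}{G_n^+}+\frac{g_n}{G_n}+\frac{v_{n-1}}{G_n\rho_nS_{n-1}} .
\]
Since $\ip{y_n}{g_n^+}=1$, we have $1/\|z_n\|^2=\|y_n\|^2$. Using $1+1/G_n^+=1/\rho_{n+1}$ and
$1/G_n=1-\rho_n$, we find
\begin{equation}\label{e:m2}
1+\frac1{\|z_n\|^2}=\frac1{\rho_{n+1}}+\frac{(1-\rho_n)S_n}{\rho_n^2S_{n-1}}
=\frac{S_n}{\rho_n^2S_{n-1}}\,(1-\rho_n+\rho_nx_n),
\qquad x_n=\frac{\rho_nS_{n-1}}{\rho_{n+1}S_n}.
\end{equation}
By concavity of the logarithm,
\begin{equation}\label{e:m3}
\log(1-\rho_n+\rho_nx_n)\ge\rho_n\log\frac{\rho_n}{\rho_{n+1}}+\rho_n\log\frac{S_{n-1}}{S_n}.
\end{equation}
The first term on the right satisfies
\begin{equation}\label{e:m4}
\rho_n\log(\rho_n/\rho_{n+1})\ge\rho_n-\rho_{n+1},
\end{equation}
with equality only if $\rho_{n+1}=\rho_n$. For the second term, \eqref{e:v} expresses $S_n$ as a convex
combination of $1/(1+\rho_n)$ and $S_{n-1}$, with weights $1-\rho_n^2$ and $\rho_n^2$. Between $S_n$ and
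$S_{n-1}$, the function $t\mapsto\rho_n-(1/t-1)$ thus has the sign of $S_{n-1}-S_n$. It follows that
\begin{equation}\label{e:m5}
\rho_n\log\frac{S_{n-1}}{S_n}\ge\int_{S_n}^{S_{n-1}}\Big(\frac1t-1\Big)\frac{dt}t
=\frac1{S_n}-\frac1{S_{n-1}}+\log\frac{S_n}{S_{n-1}},
\end{equation}
with equality only if $S_n=S_{n-1}=1/(1+\rho_n)$. Relations \eqref{e:m1}--\eqref{e:m5} together give
$\mathcal L_{n+1}\ge\mathcal L_n$.

In the equality case, $x_n=1$, and \eqref{e:m2} gives $\|z_n\|^2=\rho_n^2/(1-\rho_n^2)$. Equality in
\eqref{e:m1} forces $W_n=\|z_n\|^2$ $\nu$-almost everywhere. Consequently, $\sm[z_n]=\|z_n\|^2\nu$ has no
singular part, and $k_n(\lambda)$ attains the minimum defining $W_n(\lambda)$ almost everywhere. The latter
fact means that the density of $\sm[z_n,v_n]$ vanishes. Its singular part also vanishes, by the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{The 3MG subspace: identification of the limit}

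The sequence $(\mathcal L_n)$ is bounded and stationary, so a.s.\ the equality case of
Lemma~\ref{l:entropy} holds for all $n$. Denote by $\rho$ the common value of the $\rho_n$, and set
\[
\sigma=\frac{1-\rho}{1+\rho},\qquad b_n=\sigma\Delta_n .
\]
We have $G_n=1/(1-\rho)$, $G_n^+=\rho G_n$, and $S_n=1/(1+\rho)$. From $\Delta_nHv_n=g_n^+-g_n$, we get
\[
\ip{v_n}{Hv_n}=\frac1{\Delta_n},\qquad\ip{g_n^+}{Hv_n}=\frac{G_n^+}{\Delta_n},\qquad
\|Hv_n\|^2=\frac{G_n^++G_n}{\Delta_n^2}.
\]
These relations and $g_n^+\perp v_n$ show that
\begin{equation}\label{e:z}
z_n=g_n^++v_n-\frac{\Delta_n}{1+\rho}Hv_n ,
\end{equation}
since the right-hand side is orthogonal to $v_n$ and $Hv_n$. Substituting \eqref{e:z} into \eqref{e:v}
gives one recursion in each direction of time:
\[
v_{n+1}=(I-b_nH)v_n-(1-\rho)(z_n+\xi_{n+1}),\qquad
v_{n-1}=(I-b_nH)v_n+\frac{1-\rho}{\rho}\,z_n .
\]
By Lemma~\ref{l:entropy} and (O2), the last term of each recursion has spectral measure $\sigma\nu$, and
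its cross measure with $v_n$ is zero. Writing $\Lambda=\sm[v_n,v_{n+1}]$, we obtain
\begin{align*}
\Lambda&=(1-b_n\lambda)\,\sm[v_n],&\sm[v_{n+1}]&=(1-b_n\lambda)\Lambda+\sigma\nu,\\
\Lambda&=(1-b_{n+1}\lambda)\,\sm[v_{n+1}],&\sm[v_n]&=(1-b_{n+1}\lambda)\Lambda+\sigma\nu .
\end{align*}
Thus $\big(1-(1-b_n\lambda)(1-b_{n+1}\lambda)\big)\Lambda$ is equal both to $\sigma(1-b_n\lambda)\nu$ and to
$\sigma(1-b_{n+1}\lambda)\nu$. Hence $b_{n+1}=b_n$, and $\Delta_n$ is constant. Since $E_n$ is bounded,
\eqref{e:energy} gives $\Delta_n=t_1$.

Lemma~\ref{l:step} applies to $U_n=\sm[v_n]/\sigma$, $\omega=\nu$ and $s=\sigma t_1$, because
$\ip{v_n}{Hv_n}=1/t_1$. It yields
\begin{equation}\label{e:vmeas}
\sigma t_1=b,\qquad b\lambda(2-b\lambda)\,\sm[v_n]=\sigma\nu .
\end{equation}
The first relation means that $\rho=\beta$. Multiplying the first equation of \eqref{e:v} by $t_1$ then
gives $d_n=-\alpha g_n+\beta d_{n-1}$.

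It remains to compute $E_n$. Integrating $\lambda^{-2}$ against the second relation in \eqref{e:vmeas}
gives
\[
\ip{v_n}{H^{-1}v_n}=\frac{t_2}{2t_1}+\frac{bS_n}2=\frac{t_2}{2t_1}+\frac{t_1(1-\beta)}{2(1+\beta)^2}.
\]
By \eqref{e:z}, $g_{n+1}=(z_n+\xi_{n+1})-\big(I-\frac{t_1}{1+\beta}H\big)v_n$. The first term has spectral
measure $\nu/(1-\beta^2)$ and zero cross measure with the second. Therefore
\[
E_{n+1}=\frac{t_1}{1-\beta^2}+\ip{v_n}{H^{-1}v_n}-\frac{2t_1}{(1+\beta)^2}+\frac{t_1}{(1+\beta)^2}
=\frac{t_2}{2t_1}+\frac{t_1}{2(1-\beta)} .
\]
Since $1/(1-\beta)=(1+t_1/b)/2$, this equals $t_1\ell_{\rm M}$. This proves \eqref{e:goal} and completes
the proof of Theorem~\ref{t:main}.

\end{document}
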